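# VARIANCE CONSTRAINED MARKOV DECISION PROCESS WITH MANY UNITS: A LINEAR PROGRAMMING LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract** A decision maker observes and operates $N$ finite Markov decision processes with independent transitions, and maximizes the steady-state mean of their total reward in one transition under a bound on its variance. The units may all be different, but they have bounded rewards and mix at a common geometric rate. This nonconvex problem is bounded, for every $N$, by a linear program in which the variance is replaced by an explicit cost per state and action. The cost depends on the complex discount factors at which all actions tie. If these factors are fixed and a controllability constant is bounded away from zero, as happens for finitely many types in fixed proportions, the bound is asymptotically attained. When no such factor has modulus one, the error in the mean and in the variance is $O(\sqrt{N\log N})$, and this order cannot be improved in general. The worst-case exponent of $N$ is also found in the remaining case. The results are applied to a fleet of deteriorating machines.

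## 1. Introduction

The steady-state variance of the reward is a standard measure of risk in a Markov decision process (MDP). It is not the expectation of a fixed cost, so the usual optimality equation does not apply to it. Kawai and Katoh [11] maximize the mean under a bound on this variance. Their feasible region is not convex, but they show by a parametric MDP that a mixture of two pure policies is optimal. Filar, Kallenberg and Lee [5] treat the penalized problem, Sobel [15] the trade-off curve, and Brázdil et al. [2] questions of memory and complexity.

In applications the variance that matters is often that of a total, such as the maintenance expense of a fleet. The joint MDP then has exponentially many states. The units cannot be treated separately either, since the actions of some can offset the luck of others. Hu and Xia [10] obtain local equilibria for teams with a mean-variance objective. Fu and Dubey [6] approximate the variance of a finite population by linearization. For expected rewards under linear resource constraints there is an asymptotic theory, which begins with Whittle [16] and includes Hong et al. [8, 9] and Zhang, Hong and Wang [17]. A variance bound of order $N$, however, restricts fluctuations of order $\sqrt N$, which the usual linear relaxation does not describe.

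In this paper, we determine the mean-variance trade-off of a large system. We assume bounded rewards and uniform mixing, and we define a cost $w_a$ for each state-action pair $a$ of each unit. Under every policy of the joint system, the variance is at least the expected total cost. Conversely, coordination brings the variance per unit down to this level at a vanishing loss of mean per unit. The converse requires a polynomial $Q$ and a constant $\delta$, defined in Section 3, to be respectively fixed and bounded below. Thus the problem becomes linear in the limit, and it is solved by ordinary dynamic programming for each unit. If there is no complex discount factor of modulus less than one at which all actions tie, $w_a$ is just the conditional variance of the immediate reward. All the risk due to the random movement of the states can then be removed to first order.

Two ideas are borrowed from control theory. That the zeros of a linear system limit its attainable variance is classical (Åström [1], Peterka [13], Qiu and Davison [14]). The use of a broadcast signal to bias the randomized decisions of many Markov chains is found in Meyn et al. [12], who work with a linearized model. What we add is an exact variance identity for the finite controlled system, a policy that asymptotically attains the resulting bound for heterogeneous units, and the order of the error. Our lower bounds on the error are related in spirit to that of [8] for locally unstable restless bandits.

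We first derive the identity and the linear program. We then construct the policy and prove the main theorem. Finally, we examine the order of the error and discuss the replacement problem of [11] for $N$ machines.

## 2. Markov decision process with many units

There are $N$ units, each with finitely many states and actions. We regard the state sets of different units as disjoint, so that a pair $a=(i,k)$ of a state and an action identifies its unit. From pair $a$ the unit moves to state $j$ with probability $p_{aj}$ and earns $r_{aj}$, where $|r_{aj}|\le1$. We write $p_a$ for the row vector $(p_{aj})$, and put $r_a=\sum_jp_{aj}r_{aj}$.

A stationary policy $d$ of a unit chooses action $k$ at state $i$ with probability $d_i^k$. Its transition matrix, reward vector, stationary distribution and gain are denoted by $P_d$, $r_d$, $\pi^d$ and $g^d$, and we put $x^d_{(i,k)}=\pi_i^dd_i^k$. The policy that chooses all actions with equal probability is denoted by $u$. We call $u$ and the pure stationary policies *reference policies*. We assume that there are $c_0$ and $\rho\in(0,1)$ such that, for every unit and every reference policy,

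$$(2.1)\qquad \sum_j|P_d^t(i,j)-\pi_j^d|\le c_0\rho^t\quad\text{for all } i \text{ and } t\ge0 .$$

For finitely many types of units, this says only that each pure policy has a single ergodic class and that this class is aperiodic.

Let $s_t^n$ and $a_t^n$ be the state and the pair of unit $n$ at time $t$. The actions may depend on the present and past of all units. A *steady state* is a stationary process, indexed by all integers $t$, which consists of the pairs $a_t^n$ and possibly of memory variables. It is required that, given the history $\mathcal F_t$ up to time $t$, the states $s_{t+1}^n$ be independent with distributions $p_{a_t^n}$. The total reward is $R_t=\sum_nr_{a_t^ns_{t+1}^n}$, and our problem $P_V$ is

$$(2.2)\qquad \text{maximize } E R_0\ \text{ over all steady states, subject to } \operatorname{Var}R_0\le V .$$

Its value is denoted by $g(V)$. An infeasible problem has value $-\infty$.

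Every limit point of the expected joint state-action frequencies of an arbitrary policy satisfies the balance equations of the joint MDP, and hence belongs to a steady state. Bounds for steady states therefore cover the long-run behavior of all policies.

The probabilities $x_a$ that the pairs are occupied in a steady state satisfy, within each unit,

$$(2.3)\qquad \sum_kx_{(j,k)}=\sum_ax_ap_{aj},\qquad \sum_ax_a=1,\qquad x_a\ge0 .$$

The vertices of this polytope are the vectors $x^f$ of the pure policies $f$ (Derman [4]). The ergodic class of $u$ is closed under all actions, so it carries every solution of (2.3). We delete the other states. Then $x_a^u>0$ for all $a$.

From now on $\sum_a$ runs over the pairs of all units, unless one unit is specified. In particular, $ER_0=r\cdot x=\sum_ar_ax_a$.

## 3. Formulation by linear programming

For a reference policy $d$ of a unit and a complex number $\beta$, we define

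$$(3.1)\qquad h_i^d(\beta)=\sum_{t\ge0}\beta^t\{(P_d^tr_d)_i-g^d\},\qquad \xi_{aj}^d=h_j^d-p_ah^d,$$

$$(3.2)\qquad A_a^d(\beta)=r_a-g^d+\beta\,p_ah^d(\beta)-h_i^d(\beta),\qquad a=(i,k).$$

These are rational functions, analytic for $|\beta|<1/\rho$, and $\sum_kd_i^kA^d_{(i,k)}=0$. For $0\le\beta<1$, $A_a^d(\beta)$ is the test quantity of policy improvement with discount factor $\beta$. For $\beta=1$ it is the test quantity for the average reward.

**Lemma 1.** Let $d$ and $f$ be reference policies of a unit, and put $\bar A_i=\sum_kd_i^kA^f_{(i,k)}$. For $|\beta|<1/\rho$ and every row vector $v$ with sum zero,

$$(3.3)\qquad v(h^d-h^f)=\sum_{t\ge0}\beta^t\,vP_d^t\bar A,$$

$$(3.4)\qquad A_a^d=A_a^f-\bar A_i+\sum_{t\ge0}\beta^{t+1}\{p_a-P_d(i,\cdot)\}P_d^t\bar A .$$

*Proof:* By (3.2), $y=h^d-h^f$ satisfies $y=\bar A+(g^f-g^d)\mathbf 1+\beta P_dy$. We iterate this equation and multiply by $v$. The remainder tends to zero by (2.1), which gives (3.3). The same equation gives
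$$A_a^d-A_a^f=g^f-g^d+\beta p_ay-y_i=-\bar A_i+\beta\{p_a-P_d(i,\cdot)\}y,$$
and (3.4) follows. ∎

We exclude throughout the trivial case in which all $A_a^u$ vanish identically, that is, in which actions have no effect on expected rewards. Let $Q$ be the monic polynomial whose roots are the common zeros in $|\beta|\le1$ of the functions $A_a^u$ of all units, with their common multiplicities. These are the discount factors at which all actions tie. The polynomial $Q$ is real, and by (3.4) it is the same for every choice of reference policies.

Taking products over the roots of $Q$ with multiplicity, we put

$$(3.5)\qquad B(\beta)=\prod_{|z|<1}\frac{\beta-z}{1-\bar z\beta},\qquad D(\beta)=\prod_{|\zeta|=1}(\beta-\zeta).$$

We let $\kappa$ be the largest multiplicity of a root of $D$, with $\kappa=0$ if $D=1$. The *controllability constant* is

$$(3.6)\qquad \delta=\min_{|\beta|\le1}\ \frac1N\sum_ax_a^u\left|\frac{A_a^u}{Q}(\beta)\right| .$$

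It is positive by the definition of $Q$. In Sections 3–5, the letters $C$ and $c$ denote positive constants that depend only on $c_0$, $\rho$, $Q$ and a positive lower bound for $\delta$. They do not otherwise depend on $N$ or on the numbers of states and actions.

For finitely many types in fixed proportions, $Q$ and $\delta$ are independent of $N$. In general some quantity like $\delta$ is needed, since one controllable unit cannot offset the noise of $N-1$ others.

We write $F[l]$ for the coefficient of $\beta^l$ in a power series $F$. Let $H^2$ be the Hilbert space of power series with real coefficients and $\|F\|^2=\sum_lF[l]^2<\infty$. This squared norm is also the mean of $|F|^2$ on the unit circle. Since $|B|=1$ there, multiplication by $B$ is an isometry. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $BH^2$. We define

$$(3.7)\qquad w_a=\sum_jp_{aj}\left\{(r_{aj}-r_a)^2+\|\Pi\xi_{aj}^d\|^2\right\}.$$

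By (3.3), a change of the reference policy $d$ changes $\xi_{aj}^d$ by an element of $BH^2$. Hence $w_a$ does not depend on $d$. Also $0\le w_a\le C$.

The number $\|\Pi\xi\|$ is the least norm of an element of $H^2$ that agrees with $\xi$ at the roots of $B$, multiplicities included. Its square is $0$ if $B=1$, and it is $(1-z^2)\xi(z)^2$ if $B$ has just one root $z$, which is simple.

We let $LP_V$ denote the linear program

$$(3.8)\qquad \text{maximize } r\cdot x,\ \text{ subject to (2.3) for each unit and } w\cdot x\le V,$$

and we denote its value by $\bar g(V)$.

To compare $LP_V$ with $P_V$, we fix a pure policy for each unit, call this collection $f$, and omit the superscript $f$ from $h$, $\xi$ and $A$. We write

$$(3.9)\qquad A_a=BG_a,\qquad \xi_{aj}=\Pi\xi_{aj}+B\varphi_{aj}.$$

Then $G_a=0$ if $a$ is prescribed by $f$, and $\sum_jp_{aj}\varphi_{aj}=0$. With $\rho_1=(1+\rho)/2$, we have

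$$(3.10)\qquad |F[l]|\le C\rho_1^l\quad\text{for } F=A_a/Q,\ G_a,\ G_a/D,\ \varphi_{aj}.$$

For the first three functions this is Cauchy's estimate on $|\beta|=1/\rho_1$. For the last it follows from $\varphi_{aj}[l]=\langle\xi_{aj},\beta^lB\rangle$ and $|\xi_{aj}[m]|\le2c_0\rho^m$.

In any steady state, we define the random power series

$$(3.11)\qquad Y_t=\sum_nG_{a_t^n},\qquad \Phi_t=\sum_n\varphi_{a_{t-1}^ns_t^n},\qquad \Psi_t=\sum_n\Pi\xi_{a_{t-1}^ns_t^n}.$$

Given $\mathcal F_{t-1}$, each of $\Phi_t$ and $\Psi_t$ is a sum of independent centered terms. For a process $U_t$ of power series, we put $U_t^*=\sum_{l\ge0}U_{t-l}[l]$. If $F$ and $U_t$ have summable coefficients, then

$$(3.12)\qquad (FU)_t^*=\sum_{m\ge0}F[m]\,U_{t-m}^* .$$

Finally, we put $e_t=Y_t^*+\Phi_t^*$. This variable is bounded and $\mathcal F_t$-measurable.

**Lemma 2.** In every steady state,

$$(3.13)\qquad \operatorname{Var}R_0=w\cdot x+\operatorname{Var}e_0 .$$

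*Proof:* Put $\bar R_t=E(R_t\mid\mathcal F_t)$, $H_t=\sum_nh_{s_t^n}$ and $\Xi_t=\Psi_t+B\Phi_t$. Summing (3.2) over the units gives
$$BY_t=\bar R_t-r\cdot x^f+\beta(H_{t+1}-\Xi_{t+1})-H_t .$$
Comparing coefficients, we obtain
$$\bar R_t-r\cdot x^f=(BY_t)[0]+H_t[0],\qquad H_t[l]=\Xi_t[l]+(BY_{t-1})[l+1]+H_{t-1}[l+1].$$
We iterate the second equation. Since $|H_t[l]|\le Nc_0\rho^l$, it follows from (3.12) that

$$(3.14)\qquad \bar R_0-r\cdot x^f=\Psi_0^*+\sum_{m\ge0}B[m]\,e_{-m}.$$

By stationarity, the expected product of the two terms on the right is the absolutely convergent sum $\sum_{l,m}B[m]\,E(\Psi_0[l]\,e_{l-m})$. The terms with $l<m$ vanish because $E(\Psi_0\mid\mathcal F_{-1})=0$. The others add up to
$$\sum_{k\ge0}E\left(e_k\,\langle\Psi_0,\beta^kB\rangle\right),$$
which is zero because $\Psi_0$ is orthogonal to $BH^2$. As $E\Psi_0^*=0$, the two terms in (3.14) are uncorrelated.

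The first term is a sum of martingale differences, and its variance is
$$E\|\Psi_0\|^2=\sum_ax_a\sum_jp_{aj}\|\Pi\xi_{aj}\|^2 .$$
The variance of the second is the integral of $|B|^2=1$ against the spectral measure of $e_t-Ee_t$, that is, $\operatorname{Var}e_0$. It remains to add
$$E\operatorname{Var}(R_0\mid\mathcal F_0)=\sum_ax_a\sum_jp_{aj}(r_{aj}-r_a)^2 .\qquad∎$$

## 4. Compensation policy

In this section, we make $\operatorname{Var}e_0$ small while departing rarely from $f$. Each unit is called upon once in $T$ periods, and the units on call respond to a common signal. The calls of one unit are far apart, so the total response is almost exactly linear in the signal.

Before a call, a unit uses $u$ for $L$ periods. This lets it reach states that $f$ does not visit. We put $\mu_{(i,k)}=(\pi^fP_u^L)_i\,u_i^k$.

We use the corona theorem with bounds (Carleson [3]; Garnett [7, Chapter VIII]). It states that if $\Lambda_1,\dots,\Lambda_M$ are analytic in the open unit disc and $0<c'\le\max_m|\Lambda_m|\le C'$ there, then there are analytic functions $b_m$ with $\sum_mb_m\Lambda_m=1$, bounded by a constant that depends only on $M$, $c'$ and $C'$.

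**Lemma 3.** There are positive integers $L,M\le C$, signs $\omega_a^m\in\{-1,1\}$, and functions $b_m\in H^2$ with $|b_m|\le C$ in the disc, $m=1,\dots,M$, such that

$$(4.1)\qquad \sum_mb_m\Lambda_m=1,\qquad\text{where}\quad \Lambda_m=\frac1N\sum_a\mu_a\,\omega_a^m\,\frac{G_a}{D}.$$

*Proof:* Fix $|\beta|\le1$ and put $\delta'=N^{-1}\sum_ax_a^u|(A_a/Q)(\beta)|$. We divide (3.4), with $d=u$, by $Q$, take absolute values, and average with the weights $x_a^u/N$. The first two terms contribute at most $2\delta'$. The term of index $t$ in the series contributes at most $2\delta'$, because $\pi^u$ is stationary. It also contributes at most $C\rho^t$, by (2.1) and (3.10). Thus
$$\delta\le2(l+1)\delta'+C\rho^l\quad\text{for every } l,$$
which implies $\delta'\ge c$.

By (3.5), $|G_a/D|\ge c|A_a/Q|$ in the closed disc. Within each unit, $\sum_a|\mu_a-x_a^u|\le c_0\rho^L$. Hence, for a sufficiently large constant $L$, there is a constant $c_1>0$ such that
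$$\frac1N\sum_a\mu_a\,|(G_a/D)(\beta)|\ge4c_1,\qquad|\beta|\le1 .$$

At a given point $\beta_m$, we choose $\omega_a^m$ to be the signs of either the real parts or the imaginary parts of the numbers $(G_a/D)(\beta_m)$. One of these two choices gives $|\Lambda_m(\beta_m)|\ge2c_1$. By (3.10), $\Lambda_m$ and its derivative are bounded by $C$ in the closed disc. A sufficiently fine net $\beta_1,\dots,\beta_M$, with $M\le C$, therefore gives $\max_m|\Lambda_m|\ge c_1$ throughout the disc.

The corona theorem now supplies the $b_m$. The $\Lambda_m$ have real coefficients, so we may replace $b_m(\beta)$ by $\{b_m(\beta)+\overline{b_m(\bar\beta)}\}/2$. ∎

For $N\ge3$, we define

$$(4.2)\qquad \gamma=\max\{\kappa-\tfrac12,\,0\},\qquad \varepsilon_N=\left(\frac{\log N}{N}\right)^{1/(2+2\gamma)} .$$

The last exponent is $1/2$ if $\kappa=0$, and $1/(2\kappa+1)$ if $\kappa\ge1$. We take $\varepsilon$ with $\varepsilon_N\le\varepsilon\le1/2$, and put

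$$(4.3)\qquad \eta=\varepsilon^{-\gamma}\sqrt{\frac{\log(1/\varepsilon)}{N}},\qquad T=\left\lfloor\frac1{C_1\eta}\right\rfloor,$$

where the constant $C_1$ will be chosen in Lemma 5. Since $\log(1/\varepsilon)\le\log N$, we have $\eta\le\varepsilon$.

If $T<2L+2$, the compensation policy is $f$ itself. Otherwise, we put $\Gamma=N/(2MT)$ and note that

$$(4.4)\qquad C_1\eta\le1/T\le2C_1\eta .$$

Let $D_\varepsilon(\beta)=D((1-\varepsilon)\beta)$ and $q_m=b_m/D_\varepsilon$. On the unit circle, for each root $\zeta$ of $D$,
$$|(1-\varepsilon)\beta-\zeta|\ge c(\varepsilon+|\beta-\zeta|),\qquad \frac{\beta-\zeta}{(1-\varepsilon)\beta-\zeta}=1+\frac{\varepsilon\beta}{(1-\varepsilon)\beta-\zeta}.$$
In particular, $|1-D/D_\varepsilon|\le C\sum_\zeta\varepsilon/(\varepsilon+|\beta-\zeta|)$. Integration over the circle gives

$$(4.5)\qquad \|q_m\|\le C\varepsilon^{-\gamma},\qquad \|1-D/D_\varepsilon\|^2\le C\varepsilon .$$

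Let $\sigma_l$ be the maximum of $|(q_m\varphi_{aj})[l]|$ over $m$, $a$ and $j$. By (3.10), $\sigma_l\le C\sum_m\sum_{k\le l}|q_m[k]|\,\rho_1^{l-k}$. Young's inequality then gives

$$(4.6)\qquad \sum_l\sigma_l^2\le C\varepsilon^{-2\gamma}.$$

We choose $J$ so that $\sum_{l>J}\sigma_l^2\le\varepsilon$. The compensation policy is as follows.

Step 0: At the start, give the units independent uniform residues $\tau^n$ modulo $T$.

Step 1: At time $t$, observe the states. For $m=1,\dots,M$, let $\hat z_t^m$ be the point of $[-1,1]$ nearest to $-\Gamma^{-1}\sum_{l\le J}(q_m\Phi_{t-l})[l]$.

Step 2: A unit with $\tau^n\equiv t$ is on call. If it is at state $i$, it draws an action $k$ uniformly. It uses $k$ with probability
$$\frac12+\frac1{2M}\sum_m\omega^m_{(i,k)}\,\hat z_t^m,$$
and otherwise follows $f$.

Step 3: A unit with $\tau^n\equiv t+j$ for some $1\le j\le L$ follows $u$. All remaining units follow $f$.

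The randomizations of different units are independent. The counters $\tau^n-t$ modulo $T$, together with the last $J+2$ joint pairs, form a finite Markov chain. From any initial states and any initial memory, the time averages of its distributions converge to an invariant distribution in which the counters are independent and uniform. The next two lemmas hold for every such steady state. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Lemma 4.** If $T\ge2L+2$, there is a nonrandom series $\bar Y$ with summable coefficients such that

$$(4.7)\qquad Y_t=\bar Y+\Gamma\sum_m\hat z_t^m\,D\Lambda_m+Z_t,\qquad \|Z_t[l]\|_2\le C\rho_1^l\sqrt{N\varepsilon}.$$

*Proof:* Call a unit active if $\tau^n\equiv t+j$ for some $0\le j\le L$. The number $N'$ of active units is binomial with mean $(L+1)N/T$. For functions $\chi_0,\dots,\chi_L$ of the state, bounded in absolute value by one, consider
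$$S=\sum_n\sum_{j=0}^L\mathbf 1\{\tau^n\equiv t+j\}\,\chi_j(s_t^n).$$
Let $\bar\chi_j^n$ be the mean of $\chi_j$ under the distribution $\pi^fP_u^{L-j}$ of unit $n$. We first show that

$$(4.8)\qquad \Big\|S-\frac1T\sum_n\sum_j\bar\chi_j^n\Big\|_2\le C\sqrt{N\varepsilon}.$$

Condition on $\mathcal F_{t-T+L}$, which determines the residues. The last call of each active unit before time $t$ has then taken place. Until time $t$ these units move independently, first under $f$ for at least $T-2L-1$ periods, and then under $u$ for $L-j$ periods.

The conditional variance of $S$ is therefore at most $N'$. By (2.1), its conditional mean differs by at most $C\rho^TN'$ from $\sum_{n,j}\mathbf 1\{\tau^n\equiv t+j\}\bar\chi_j^n$. The last expression is a sum over $n$ of independent variables, with total variance at most $(L+1)N/T$. Hence the square of the left side of (4.8) is at most
$$C\{N/T+(N/T)^2\rho^{2T}\}.$$
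By (4.3) and (4.4), we have $N/T\le CN\varepsilon$, $(N/T)^2\le CN\varepsilon^{-2\gamma}\log(1/\varepsilon)$ and $T\ge c/\varepsilon$. This proves (4.8).

Only active units contribute to $Y_t$. Given $\mathcal F_{t-1}$ and the states at time $t$, their actions are independent. Thus $Y_t[l]$ differs from its conditional mean by at most $C\rho_1^l\sqrt{N/T}$ in $L^2$. Since $G_a=0$ for the pairs prescribed by $f$, the conditional mean is
$$S^0+\frac1{2M}\sum_m\hat z_t^mS^m,$$
where each $S^m$ has the form of $S$, with the following functions:

- For $S^0$, $\chi_j(i)=\sum_ku_i^kG_{(i,k)}[l]$ when $j\ge1$, and $\chi_0$ is half of this function.
- For $S^m$ with $m\ge1$, $\chi_0(i)=\sum_ku_i^k\omega_{(i,k)}^mG_{(i,k)}[l]$, and $\chi_j=0$ when $j\ge1$.

All these functions are bounded by $C\rho_1^l$. For $m\ge1$, the centering constant of $S^m$ in (4.8) is $(N/T)(D\Lambda_m)[l]$. We take $\bar Y[l]$ to be the centering constant of $S^0$. Since $|\hat z_t^m|\le1$, (4.7) follows. ∎

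**Lemma 5.** For a suitable $C_1$, the compensation policy satisfies

$$(4.9)\qquad \sum_a|x_a-x_a^f|\le CN\eta,\qquad \operatorname{Var}e_0\le CN\varepsilon .$$

*Proof:* On the unit circle, $E|\Phi_0(\beta)|^2\le CN$. Hence, for every $F\in H^2$, the martingale series $(F\Phi)_t^*$ converges in $L^2$ and

$$(4.10)\qquad \|(F\Phi)_t^*\|_2^2=E\|F\Phi_0\|^2\le CN\|F\|^2 .$$

If $T<2L+2$, then $x=x^f$, $e_t=\Phi_t^*$ and $\varepsilon\ge\eta\ge c$, so (4.9) holds. Assume that $T\ge2L+2$.

Consider a unit $j$ periods after a call, where $1\le j\le T-L-1$. The distribution of its pair is within $c_0\rho^{j-1}$ of $x^f$ in the $\ell^1$ norm. Averaging over the $T$ residues and summing over the units gives $\sum_a|x_a-x_a^f|\le CN/T\le CN\eta$.

Next, let $z_t^m=-\Gamma^{-1}(q_m\Phi)_t^*$. We order the transitions by time, and within a period by unit. Then $\Gamma z_t^m$ is a sum of martingale differences, of which $N$ correspond to each lag $l$ and are bounded by $\sigma_l$. By Azuma's inequality and (4.6),
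$$P(|z_t^m|>y)\le2\exp\{-c\,y^2\,\Gamma^2\varepsilon^{2\gamma}/N\},$$
where $c$ does not depend on $C_1$. By (4.4), $\Gamma^2\varepsilon^{2\gamma}/N\ge(C_1/2M)^2\log(1/\varepsilon)$. We fix $C_1$ so large that the probability is at most $2\varepsilon^{(2\gamma+2)y^2}$. Then
$$E(|z_t^m|-1)_+^2\le C\varepsilon^{2\gamma+2}.$$

The terms with $l>J$, omitted in Step 1, have a sum whose second moment is at most $N\varepsilon/\Gamma^2$. Projection onto $[-1,1]$ does not increase distances, and $\Gamma^2\le CN\varepsilon^{-2\gamma}\log(1/\varepsilon)$. Therefore

$$(4.11)\qquad \Gamma^2\,\|\hat z_t^m-z_t^m\|_2^2\le2N\varepsilon+C\Gamma^2\varepsilon^{2\gamma+2}\le CN\varepsilon .$$

By (4.10), equation (3.12) remains valid in $L^2$ for $U=q_m\Phi$ and $F=D\Lambda_m$. By (4.1), $\sum_mD\Lambda_mq_m=D/D_\varepsilon$. Substituting (4.7) in the definition of $e_t$, we obtain
$$e_t=\sum_l\bar Y[l]+\big((1-D/D_\varepsilon)\Phi\big)_t^*+\Gamma\sum_m\sum_l(D\Lambda_m)[l]\,(\hat z_{t-l}^m-z_{t-l}^m)+Z_t^* .$$
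The first term is constant. Each of the other three has $L^2$ norm at most $C\sqrt{N\varepsilon}$: the second by (4.5) and (4.10), the third by (3.10) and (4.11), and the fourth by Lemma 4. ∎

## 5. Variance constrained MDP

The feasible region of $LP_V$ is a product of polytopes cut by one half-space. Each of its vertices is a vertex of the product or lies on an edge of the product. Hence, if $LP_V$ is feasible, it has an optimal solution in which every unit but at most one uses a pure policy, and the remaining unit mixes two. The Lagrangian separates into ordinary MDPs with immediate cost $\theta w_a-r_a$. The parametric procedure of [11, Section 4] can therefore be applied to each unit separately.

For the remaining unit, we choose whichever of its two pure policies has the smaller expected cost $w$. This gives pure policies $f$ with

$$(5.1)\qquad w\cdot x^f\le V,\qquad r\cdot x^f\ge\bar g(V)-2 .$$

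We can now state the main result.

**Theorem 1.** Let $N\ge3$ units satisfy $|r_{aj}|\le1$ and (2.1), and suppose that not all $A_a^u$ vanish identically. There is a constant $C$, depending only on $c_0$, $\rho$, $Q$ and a positive lower bound for $\delta$, for which the following statements hold.

i) For every $V$, $g(V)\le\bar g(V)$. In particular, if $LP_V$ is infeasible, then so is $P_V$.

ii) If $LP_V$ is feasible and $\varepsilon_N\le\varepsilon\le1/2$, then a compensation policy achieves in the long run, from any initial states,
$$\operatorname{Var}R_0\le V+CN\varepsilon,\qquad ER_0\ge\bar g(V)-C\varepsilon^{-\gamma}\sqrt{N\log(1/\varepsilon)} .$$

iii) For every $V$,

$$(5.2)\qquad \bar g(V-CN\varepsilon_N)-CN\varepsilon_N\ \le\ g(V)\ \le\ \bar g(V).$$

iv) If $LP_{V-Nv}$ is feasible for some $v\ge C\varepsilon_N$, then
$$0\le\bar g(V)-g(V)\le C(1+2/v)\,N\varepsilon_N .$$

*Proof:* Part i) follows from Lemma 2.

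For ii), take $f$ as in (5.1). By Lemmas 2 and 5,
$$\operatorname{Var}R_0\le w\cdot x^f+CN(\eta+\varepsilon),\qquad ER_0\ge r\cdot x^f-CN\eta .$$
The assertion follows because $\eta\le\varepsilon$ and $N\eta\ge1$.

For iii), we apply ii) with $\varepsilon=\varepsilon_N$ to the bound $V-CN\varepsilon_N$. If $\varepsilon_N>1/2$, we use $f$ itself, for which $\operatorname{Var}e_0\le CN$ by (4.10).

For iv), put $s=CN\varepsilon_N\le Nv$. Where it is finite, $\bar g$ is concave and bounded in absolute value by $N$. Hence $\bar g(V-s)\ge\bar g(V)-2s/v$, and iii) applies. ∎

Note that $N\varepsilon_N=\sqrt{N\log N}$ when $Q$ has no root on the unit circle. If $Q$ is fixed and $\delta$ is bounded below, the errors in (5.2) are $o(N)$ for every $\kappa$.

## 6. Order of the error

We now take $N$ copies of one fixed unit, with the same pure policy $f$ for each. Constants may depend on the unit, on $f$ and on the numbers named in the hypotheses, but not on $N$ or on the steady state.

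Let $\alpha$ be the expected fraction of units whose action differs from that prescribed by $f$. We put
$$\nu(\beta)=\frac1N\sum_ax_a^f\sum_jp_{aj}|\varphi_{aj}(\beta)|^2 ,$$
which does not depend on $N$. We consider three conditions.

(a) $\nu(\beta)>0$ for some $|\beta|<1$.

(b) For some real $\beta\in[0,1)$, we have $\nu(\beta)>0$, and the numbers $G_a(\beta)$ are all nonnegative or all nonpositive.

(c) $\kappa\ge1$, and $\nu(\zeta)>0$ at a root $\zeta$ of $D$ of multiplicity $\kappa$.

Condition (a) says only that independent operation under $f$ has variance larger than $w\cdot x^f$.

**Lemma 6.** Suppose that a steady state has $\operatorname{Var}e_0\le N\varepsilon$, and that $\alpha$ and $\varepsilon>0$ are below a sufficiently small constant. Then:

- (a) implies $\alpha\ge cN^{-1/2}$;
- (b) implies $\alpha\ge c\sqrt{\log(1/\varepsilon)/N}$, provided that $\varepsilon\ge N^{-1/2}$;
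- (c) implies $\alpha\ge c\,\varepsilon^{1/2-\kappa}N^{-1/2}$.

*Proof:* The state distribution $\pi$ of each unit satisfies $\pi=\pi P_f+v$, where $v$ has sum zero. The $\ell^1$ norms of the vectors $v$ of all units add up to at most $2N\alpha$. Since $\pi-\pi^f=\sum_tvP_f^t$, (2.1) gives $\sum_a|x_a-x_a^f|\le CN\alpha$. Therefore

$$(6.1)\qquad E|\Phi_0(\beta)|^2\ge N\{\nu(\beta)-C\alpha\}\ge cN$$

at the point $\beta$ in (a) or (b), and at all points of the disc sufficiently near $\zeta$ in (c).

For such a point with $|\beta|<1$, put $s=1-|\beta|$ and
$$W=\sum_{t\ge0}\beta^t\{e_t-E(e_t\mid\mathcal F_{-1})\},\qquad U=\sum_{t\ge0}\beta^tY_t(\beta),\qquad S=\sum_{t\ge0}\beta^t\Phi_t(\beta).$$
The contributions to $e_t$ from negative times are $\mathcal F_{-1}$-measurable. Changing the order of summation gives

$$(6.2)\qquad W=S+U-E(U\mid\mathcal F_{-1}).$$

Here $\|W\|_2\le\sqrt{N\varepsilon}/s$. By (3.10), $E|U|\le C|D(\beta)|N\alpha/s$.

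Moreover, $E|S|^2\ge cN/s$ by (6.1). Azuma's inequality, applied to the real and imaginary parts, gives $E|S|^4\le C(N/s)^2$. By Hölder's inequality,
$$E|S|\ge(E|S|^2)^{3/2}(E|S|^4)^{-1/2}\ge c\sqrt{N/s}.$$
Thus (6.2) implies, for a constant $c_2>0$,

$$(6.3)\qquad c_2\sqrt s\le\sqrt\varepsilon+C|D(\beta)|\sqrt N\,\alpha .$$

With $\beta$ fixed, this proves the first assertion. Under (c), we take $\beta=(1-s)\zeta$ with $s=4\varepsilon/c_2^2$. Then $|D(\beta)|\le C\varepsilon^\kappa$, and (6.3) proves the third assertion.

Under (b), we may suppose that $U\ge0$, changing all signs in (6.2) if necessary. Put $\bar U=E(U\mid\mathcal F_{-1})$. Conditioning (6.2) on $\mathcal F_0$ gives $E(W\mid\mathcal F_0)\ge\Phi_0(\beta)-\bar U$. By Chebyshev's inequality,

$$(6.4)\qquad P\{\Phi_0(\beta)\ge\bar U+\sqrt N\}\le C\varepsilon .$$

Given $\mathcal F_{-1}$, the variable $\Phi_0(\beta)$ is a sum of $N$ independent, centered and uniformly bounded terms. Its conditional variance is at most $CN$ and, by (6.1), has mean at least $cN$. So this variance exceeds a positive constant times $N$ with probability bounded away from zero. By Markov's inequality, we also have $\bar U\le CN\alpha$ on at least half of that event, if $C$ is large.

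On the intersection, the Berry–Esseen theorem bounds the conditional probability of the event in (6.4) from below by $c\exp(-CN\alpha^2)-CN^{-1/2}$. Hence
$$\exp(-CN\alpha^2)\le C(\varepsilon+N^{-1/2}),$$
which proves the second assertion. ∎

We call $f$ *strictly efficient* if there is $\theta>0$ such that, in the average reward MDP with rewards $r_a-\theta w_a$, every action not prescribed by $f$ has a strictly negative test quantity with respect to $f$. Then $x^f$ solves $LP_V$ for $V=w\cdot x^f$.

**Theorem 2.** Let the units be identical and let $f$ be strictly efficient. Suppose that $\Delta>0$ and that a steady state satisfies
$$ER_0\ge r\cdot x^f-N\Delta,\qquad \operatorname{Var}R_0\le w\cdot x^f+N\Delta .$$
Then, for sufficiently large $N$:

i) Under (a), $\Delta\ge cN^{-1/2}$.

ii) Under (b), $\Delta\ge c\sqrt{(\log N)/N}$.

iii) Under (c), $\Delta\ge cN^{-1/(2\kappa+1)}$.

*Proof:* Summing the test quantities with weights $x_a$ gives $(r-\theta w)\cdot(x^f-x)\ge cN\alpha$. By Lemma 2, the left side is at most $(1+\theta)N\Delta-\theta\operatorname{Var}e_0$. Hence $\alpha\le C\Delta$ and $\operatorname{Var}e_0\le CN\Delta$.

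There is nothing to prove if $\Delta\ge N^{-1/4}$. Otherwise we apply Lemma 6, with $\varepsilon=C\Delta$ for i) and iii), and with $\varepsilon=CN^{-1/4}$ for ii). ∎

Every exponent in iii) occurs. Let $F$ be a real polynomial of degree $m\ge1$. Consider a unit whose state consists of a sign $\omega$ and a register $(k_1,\dots,k_m)\in\{0,1\}^m$, and whose action is $k_0\in\{0,1\}$. In each transition the sign is drawn afresh by a fair coin. Independently, the register becomes $(k_0,\dots,k_{m-1})$ or is cleared, each with probability $1/2$. The reward is
$$\lambda\Big(\omega-\sum_{l=0}^m2^lF[l]\,k_l\Big),$$
where $\lambda>0$ is a normalizing constant.

The clearing ensures (2.1). Let $f$ always choose action $0$. An entry of the register survives $l$ transitions with probability $2^{-l}$, so $A_{(i,1)}=-\lambda F$ at every state. On the ergodic class of $f$, the series $\xi$ is the constant $\lambda$ times the new sign.

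If $F=(1+\beta)^\kappa$, then $w=0$, $f$ is strictly efficient and $\nu(-1)=\lambda^2$. Thus the power of $N$ in Theorem 1 is best possible for every $\kappa\ge1$. For these values of $\kappa$, our upper and lower bounds still differ by the factor $(\log N)^{1/(2\kappa+1)}$.

The same model shows the effect of an interior root. If $F=1+2\beta$, then $B$ has the root $-1/2$, and $w_a\ge3\lambda^2/4$, with equality for action $0$. The least variance per unit therefore tends to $3\lambda^2/4$, compared with $\lambda^2$ under $f$. Only a quarter of the variance can be removed, although the signs are observed before the actions are chosen.

## 7. Sequential replacement problem

We consider $N$ copies of the machine in [11, Section 6]. Its states are $0,1,2,3$. At states $0,1,2$, operation earns $13$, and the machine stays or advances one state, each with probability $1/2$. At states $1$ and $2$, it may instead be replaced (action 2), which earns $3$. At the failed state $3$ it must be replaced, which earns $0$. A replacement leads to state $0$. Condition (2.1) holds, and the scale of the rewards affects only the constants.

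It is shown in [11] that the largest mean is $78/7$. It is attained by the policy $f$ that replaces only on failure, with variance $1014/49$. It is also shown there that no randomized stationary policy has variance below $16$. Hence independently operated machines have total variance at least $16N$.

Put $\psi=\beta/(2-\beta)$. After $13$ is subtracted from all rewards, the discounted values of $f$ are
$$v_i=\psi^{3-i}v_3,\qquad v_3=-\frac{13}{1-\beta\psi^3}.$$
The test quantities of the two preventive replacements are therefore

$$(7.1)\qquad A_{(2,2)}=3-13X,\qquad A_{(1,2)}=3-13(1+\psi)X,\qquad X=\frac{1-\psi}{1-\beta\psi^3},$$

where $X(1)=2/7$ by continuity. A common zero would require $X=3/13$ and $\psi=0$. But $\psi=0$ gives $X=1$. Hence $Q=1$. Since each reward is determined by the state and the action, $w=0$.

At $\beta=0$ both quantities in (7.1) equal $-10$, and $\nu(0)=(2/7)(169/4)>0$. So condition (b) holds. At $\beta=1$ they equal $-5/7$ and $-31/7$. So $f$ is strictly efficient, and every steady state satisfies

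$$(7.2)\qquad \frac{78}{7}N-ER_0=-\sum_ax_aA_a(1)\ge\frac57N\alpha .$$

In particular, Theorem 2 ii) applies. The order $\sqrt{N\log N}$ in Theorem 1 is thus best possible for $\kappa=0$.

We also obtain the order of the trade-off itself. We apply Theorem 1 ii) to $LP_0$, with $\varepsilon$ a small constant multiple of $V/N$. In the other direction, we apply (7.2) and Lemma 6 with $\varepsilon=V/N$; if $\alpha$ is not small, (7.2) alone suffices. It follows that there are positive constants $c$ and $C$ such that, whenever $C\sqrt{N\log N}\le V\le cN$ and $N\ge3$,

$$(7.3)\qquad c\sqrt{N\log(N/V)}\ \le\ \frac{78}{7}N-g(V)\ \le\ C\sqrt{N\log(N/V)} .$$

Thus a coordinated fleet can make its variance per machine tend to zero while its mean per machine tends to the unconstrained optimum.

## References

[1] Åström, K. J.: *Introduction to Stochastic Control Theory*. Academic Press, New York, 1970.

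[2] Brázdil, T., Chatterjee, K., Forejt, V. and Kučera, A.: Trading performance for stability in Markov decision processes. arXiv:1305.4103 (2013).

[3] Carleson, L.: Interpolations by bounded analytic functions and the corona problem. *Annals of Mathematics*, Vol.76 (1962), 547-559.

[4] Derman, C.: *Finite State Markovian Decision Processes*. Academic Press, New York, 1970.

[5] Filar, J. A., Kallenberg, L. C. M. and Lee, H.-M.: Variance-penalized Markov decision processes. *Mathematics of Operations Research*, Vol.14 (1989), 147-161.

[6] Fu, J. and Dubey, A.: Policy synthesis for finite populations of MDP agents under aggregate reach-avoid chance constraints. arXiv:2610.12028 (2026).

[7] Garnett, J. B.: *Bounded Analytic Functions*. Academic Press, New York, 1981.

[8] Hong, Y., Xie, Q., Chen, Y. and Wang, W.: Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882 (2024).

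[9] Hong, Y., Zhang, X., Xie, Q., Chen, Y. and Wang, W.: Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132 (2026).

[10] Hu, J. and Xia, L.: Mean-variance team stochastic games: policy optimization and multi-agent reinforcement learning. arXiv:2503.22779 (2025).

[11] Kawai, H. and Katoh, N.: Variance constrained Markov decision process. *Journal of the Operations Research Society of Japan*, Vol.30, No.1 (1987).

[12] Meyn, S., Barooah, P., Bušić, A., Chen, Y. and Ehren, J.: Ancillary service to the grid using intelligent deferrable loads. arXiv:1402.4600 (2014).

[13] Peterka, V.: On steady state minimum variance control strategy. *Kybernetika*, Vol.8 (1972), 219-232.

[14] Qiu, L. and Davison, E. J.: Performance limitations of non-minimum phase systems in the servomechanism problem. *Automatica*, Vol.29 (1993), 337-349.

[15] Sobel, M. J.: Mean-variance tradeoffs in an undiscounted MDP. *Operations Research*, Vol.42 (1994), 175-183.

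[16] Whittle, P.: Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, Vol.25A (1988), 287-298.

[17] Zhang, X., Hong, Y. and Wang, W.: Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. Preprint (2025).
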